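\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{thrm}{Theorem}[section]
\newtheorem{lmm}[thrm]{Lemma}
\newtheorem{crllr}[thrm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfntn}[thrm]{Definition}
\newtheorem{rmrk}[thrm]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\He}{\mathrm{He}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
{\Large\textbf{\textsc{Gaussian or Superdiffusive: Entropy Decay and
Intermediate Asymptotics in Ergodic Incompressible Flows of Finite Energy}}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\noindent\textbf{Abstract.}
We study $\partial_tu+b\cdot\nabla u=\Delta u$ on $\R^d$, where the random drift
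$b(t,x)$ is divergence free, stationary and ergodic in space-time, locally
H\"older continuous, and of finite mean energy. No mixing and no stream matrix
are assumed. We show that any two orbits with finite initial relative entropy
merge in relative entropy. The mean rate is $O(\log t/t)$ if the initial data
have second moments and a bounded ratio. Our main result is an alternative:
either every orbit is asymptotic, in mean $L^1$ distance, to a Gaussian with
deterministic covariance $2Dt$ and a random center, or the largest mass carried
by a set of volume $O(t^{d/2})$ tends to zero in probability. The first case
occurs if and only if there are harmonic coordinates of finite energy. For steady
centered Gaussian drifts, it occurs if and only if there is a square integrable
stationary stream matrix. Under a diffusive moment bound we also identify the
leading term of the relative entropy.

\bigskip
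\noindent\textbf{R\'esum\'e.}
Nous \'etudions l'\'equation d'advection-diffusion dont la d\'erive al\'eatoire
est incompressible, stationnaire et ergodique en espace-temps, localement
h\"old\'erienne et d'\'energie moyenne finie. L'entropie relative de deux
orbites tend vers z\'ero d\`es qu'elle est initialement finie. De plus, en
probabilit\'e, ou bien toutes les orbites sont asymptotiquement gaussiennes \`a
l'\'echelle diffusive apr\`es recentrage, ou bien elles s'\'etalent toutes plus
vite qu'\`a cette \'echelle. Le premier cas \'equivaut \`a l'existence de
coordonn\'ees harmoniques d'\'energie finie.

\tableofcontents

\section{Introduction}

\subsection{The Relative Entropy of Two Orbits}

The relative entropy and the Hellinger distance of two probability densities on
$\R^d$ are
$$
H(u|v):=\int u\log\frac uv\,dx,\qquad \He(u,v):=\|\sqrt u-\sqrt v\|_2 .
$$
Both control the $L^1$ distance, since $\He^2\le\|u-v\|_1\le2\He$ and
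$\He^2\le H$. When $u$ and $v$ solve the same advection-diffusion equation
\begin{equation}\label{pde}
\partial_tu+\dv(b(t,x)u)=\Delta u,
\end{equation}
a formal computation gives
$\frac{d}{dt}H(u|v)=-\int|\nabla\log(u/v)|^2u\,dx$, an expression in which the
drift does not appear.

Starting from this identity, Collet and Malrieu \cite{CM} asked for which
coefficients the entropy tends to zero, and how fast, when there is no
equilibrium. They also suggested that comparison with the fundamental solution
should give Gaussian intermediate asymptotics well beyond the heat equation.
Their tool is a logarithmic Sobolev inequality, which holds when the symmetric
part of the Jacobian of $b$ is at most $-\rho(t)I$. This approach has since been
developed on evolving manifolds \cite{Ch} and for drifts which contract only at
large distance \cite{MRW}.

Incompressible flows lie outside its scope. If $\dv b=0$, the Jacobian has zero
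trace, so that $\rho\ge0$ is possible only for rigid motions. With a negative
constant $\rho$, the bound of \cite{CM} does not tend to zero. We treat both
questions for incompressible flows, with statistical homogeneity taking the
place of curvature.

\subsection{Intermediate Asymptotics in a Random Incompressible Flow}

The following assumption is in force throughout the paper.

\medskip
\noindent\textbf{(H)} \emph{The dimension is $d\ge2$. The law of the random field
$b:\R\times\R^d\to\R^d$ is invariant and ergodic under the group of space-time
translations. Its realizations are locally H\"older continuous and satisfy
$\dv b=0$ in the sense of distributions. Finally $U^2:=\E|b(0,0)|^2<\infty$.}

\medskip
Steady (time-independent) fields are allowed, and no constant depends on the
H\"older regularity. Our first result (Theorem \ref{merge}) is that orbits always
come together. Almost surely, $H(u_t|v_t)\to0$ whenever $H(u_0|v_0)<\infty$. For
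deterministic initial data with second moments and $u_0\le\Lambda v_0$,
$$
\E H(u_t|v_t)\le(2+\log\Lambda)\,\frac{d\,W_2^2(u_0,v_0)}{4t}\,
\log\Big(4+\frac{2U^2t}{d}\Big),
$$
where $W_2$ is the Wasserstein distance. The fundamental solution therefore
describes every orbit at large times, and it remains to find its shape. This is
the object of our main result (Theorem \ref{main}): \textbf{either it is
asymptotically Gaussian at the diffusive scale, or no mass at all remains at that
scale}. A non-Gaussian diffusive profile cannot occur, nor can a diffusivity
which oscillates forever. For a steady centered drift, the associated particle
$X_t$ either obeys the central limit theorem or satisfies
$|X_t|/\sqrt t\to\infty$ in probability.

The Gaussian limit is classical under additional hypotheses. Usually one assumes
that $b=\dv S$ for a stationary skew-symmetric \emph{stream matrix} $S$ which is
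bounded \cite{Os,LOY} or has enough moments \cite{Oe,AM,F}, or else that the flow
mixes in time; see the monograph \cite{KLO}. On the lattice, Kozma and T\'oth
\cite{KT} proved that a square integrable stream matrix suffices. These
conditions are not necessary (see Section \ref{shear}). To our knowledge, no
general statement was available when they fail.

On the superdiffusive side, the known results concern particular models. There
are bounds on the Laplace transform of the mean square displacement for Gaussian
fields with prescribed spectra \cite{KO,TV,CHT}, and precise asymptotics for
critically correlated fields \cite{CMOW,ABK}. These say much more than we do
about those models. What the alternative adds is an exact criterion for every
steady centered Gaussian drift satisfying (H). If $\mu$ is its energy spectrum,
the central limit theorem holds when $\int|\xi|^{-2}\mu(d\xi)<\infty$, and
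otherwise $|X_t|/\sqrt t\to\infty$ in probability (Theorem \ref{gauss}).

Several ingredients come from elsewhere. Comparing neighboring orbits through
entropy increments is the method of Kaimanovich and Vershik \cite{KV}. It was
made quantitative for stationary environments in \cite{BDKY}; see also
\cite{DD,DKS} for averaged gradient bounds. Sections \ref{entropies} and
\ref{orbits} adapt it to \eqref{pde}. The new step is Lemma \ref{construct},
which builds harmonic coordinates out of the fundamental solution as soon as
some mass stays at the diffusive scale along one sequence of times. It is
related in spirit to the construction of equivariant harmonic maps from random
walks (see \cite{LP}). Our use of maximal functions along two trajectories is
inspired by Crippa and De Lellis \cite{CD}.

Section \ref{shear} displays the possible behaviors on shear flows. Section
\ref{entropies} contains the entropy estimates, and Section \ref{orbits} deduces
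the merging of orbits. The alternative is proved in Section \ref{alt}. In Section
\ref{exact} we show that, under a diffusive moment bound, the heat equation
formula $|x-y|^2/4t$ for the entropy holds asymptotically in harmonic
coordinates. Section \ref{gaussian} treats Gaussian drifts. The limits in the last
three sections hold in mean or in probability with respect to the drift; we do
not prove almost sure versions of them.

\section{The fundamental example: shear flows}\label{shear}

Consider the model of Matheron and de Marsily \cite{MM}. Here $d=2$ and
$b(x)=(V(x_2),c)$, where $c\ge0$ and $V$ is a centered stationary ergodic process
with spectral measure $\mu_V$. We look for a change of variables which turns the
particle into a martingale. A stationary gradient can depend on $x_2$ only,
which leads to
$$
\Psi(t,x)=\big(x_1+\chi(x_2),\;x_2-ct\big),\qquad \chi''+c\chi'+V=0 .
$$
There is a solution with $\chi'$ stationary, centered and square integrable
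exactly when
$$
\kappa:=\int\frac{\mu_V(d\xi)}{c^2+\xi^2}<\infty ,
$$
and then $\E(\chi')^2=\kappa$. Together with Theorem \ref{main}, this gives three
regimes:
\begin{itemize}
\item if $c=0$ and $\kappa<\infty$, the orbits approach the centered Gaussian of
covariance $2Dt$, where $D=\mathrm{diag}(1+\kappa,1)$;
\item if $c>0$, then $\kappa$ is finite whether or not $V$ has a stationary
primitive. The profile is again Gaussian, but its center is
$\big(c^{-1}\int_0^{ct}V,\,ct\big)+o(\sqrt t)$, whose fluctuations may be much
larger than $\sqrt t$;
\item if $c=0$ and $\kappa=\infty$, the change of variables does not exist and
the orbits spread superdiffusively.
\end{itemize}
The second regime shows that a general statement has to allow a random center.

\section{The mean $\Phi$-entropies of the fundamental solution}\label{entropies}

\subsection{Notations}

We take for $\Omega$ the space of drifts, with shifts $\tau_{t,x}$. A
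\emph{stationary field} is a field of the form $g(t,x)=g(\tau_{t,x}\omega)$. Let
$$
dX_t=b(t,X_t)\,dt+\sqrt2\,dB_t,\qquad X_0=0,
$$
and let $X'$ solve the same equation with the same drift and an independent
Brownian motion. The symbols $\PP,\E$ refer to all the randomness, and
$P^\omega,E^\omega$ are conditional on the drift. Unless otherwise specified,
$\|\cdot\|_r$ is the norm of $L^r(\R^d)$.

Let $p_{s,t}(x,y)$ be the transition density, defined as the increasing limit of
the Dirichlet kernels of large balls. We use the following classical facts. The
kernel is positive, covariant under shifts, and satisfies the
Chapman--Kolmogorov relation. Its integrals in $x$ and in $y$ are at most $1$. It
is a classical solution of
\begin{equation}\label{kolmo}
\partial_sp+\Delta_xp+b(s,x)\cdot\nabla_xp=0,\qquad
\partial_tp+b(t,y)\cdot\nabla_yp=\Delta_yp .
\end{equation}
Since $\dv b=0$, Nash's bound holds with a dimensional constant \cite{N,CL}:
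\begin{equation}\label{nash}
p_{s,t}(x,y)\le C_d(t-s)^{-d/2}.
\end{equation}
Finally, the local Harnack inequality and interior estimates give, for $t>0$,
\begin{equation}\label{dom}
\sup_{|x|\le R}\big(p_{0,t}(x,y)+|\nabla_xp_{0,t}(x,y)|\big)
\le C(\omega,R,t)\,p_{-1,t}(0,y).
\end{equation}
This last bound serves only to differentiate under integral signs.

The \emph{orbit} of a probability measure $u_0$ is
$u_t:=\int p_{0,t}(x,\cdot)\,u_0(dx)$. In statements about expectations or
convergence in probability, $u_0$ is deterministic. We write $p_t$,
$\nabla_xp_t$, $\nabla_yp_t$ for $p_{0,t}(x,\cdot)$ and its gradients at $x=0$.

If $K(s,x;t,y)$ is a shift-covariant random function, nonnegative or integrable,
then Fubini's theorem and stationarity yield
\begin{equation}\label{mtp}
\E\int K(0,0;t,y)\,dy=\E\int K(-t,x;0,0)\,dx .
\end{equation}

\begin{lmm}\label{env}
Almost surely, all the kernels $p_{s,t}$ have integral $1$ in each variable. The
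process $\tau_{t,X_t}\omega$ is stationary and ergodic, with marginal law $\PP$.
\end{lmm}

\begin{proof}
For a stationary field $g\ge0$, \eqref{mtp} gives
\begin{equation}\label{inv}
\E\int p_t(y)g(t,y)\,dy=\E\Big[g\int p_{-t,0}(x,0)\,dx\Big]\le\E g .
\end{equation}
With $g=|b|$, we see that the integral of $|b(r,X_r)|$ over the part of $[0,t]$
preceding explosion is almost surely finite. Hence there is no explosion. The
same holds for all rational starting points and times, and then for all of them
by continuity. The reversed drift $b^*(t,x):=-b(-t,x)$ satisfies (H) and has
kernel
\begin{equation}\label{rev}
p^*_{s,t}(x,y)=p_{-t,-s}(y,x).
\end{equation}
So the integral in $x$ equals $1$ as well, and \eqref{inv} is an equality. This
says that $\PP$ is invariant for the Markov process $\tau_{t,X_t}\omega$.

Let $g$ be the indicator of an invariant set of this process. Since $p_t>0$, we
have $g\circ\tau_{t,y}=g$ almost surely for each $t>0$ and almost every $y$. This
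extends to all shifts by strong continuity and the group property. Thus $g$ is
constant.
\end{proof}

\subsection{The entropy production formula}

For $\Phi(z)=z^2$ or $\Phi(z)=z\log z$, set
$$
N_\Phi(t):=\E\!\int\!\Phi(p_t)\,dy,\quad
I^x_\Phi(t):=\E\!\int\!\Phi''(p_t)|\nabla_xp_t|^2dy,\quad
I^y_\Phi(t):=\E\!\int\!\Phi''(p_t)|\nabla_yp_t|^2dy .
$$
We give names to three of these quantities:
$$
q(t):=\E\|p_t\|_2^2,\qquad h(t):=-\E\int p_t\log p_t\,dy,\qquad
j(t):=\E\int\frac{|\nabla_xp_t|^2}{p_t}\,dy .
$$
By \eqref{nash}, $q(t)\le C_dt^{-d/2}$ and $h(t)>-\infty$. By Lemma \ref{env},
$(\E|X_t|^2)^{1/2}\le Ut+\sqrt{2dt}$. Gaussian densities maximize the entropy for
a given second moment, so that, by Jensen's inequality,
\begin{equation}\label{hup}
h(t)\le\frac d2\log(4\pi et)+d\log\Big(1+U\sqrt{t/(2d)}\Big).
\end{equation}

\begin{lmm}\label{prod}
For both choices of $\Phi$, the functions $I^x_\Phi$ and $I^y_\Phi$ are
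nonincreasing, and
$$
N_\Phi(s)-N_\Phi(t)=\int_s^tI^y_\Phi(r)\,dr=\int_s^tI^x_\Phi(r)\,dr,
\qquad 0<s<t .
$$
\end{lmm}

\begin{proof}
First let $\Phi\in C^2[0,\infty)$ be convex with $\Phi(0)=0$. Let $\eta$ be a
smooth, radially nonincreasing cutoff equal to $1$ near the origin, and
$\eta_R=\eta(\cdot/R)$. By \eqref{kolmo} and $\dv b=0$,
$$
\frac d{dr}\int\Phi(p_r)\eta_R=-\int\Phi''(p_r)|\nabla_yp_r|^2\eta_R
+\int\Phi(p_r)(\Delta\eta_R+b\cdot\nabla\eta_R).
$$
For $r\ge s$ we have $|\Phi(p_r)|\le Cp_r$ by \eqref{nash}. By \eqref{inv}, the
last term is therefore $O(1/R)$ in $L^1(\PP)$. Integrating in $r$ and letting
$R\to\infty$ gives the formula with $I^y_\Phi$. The case of $z\log z$ follows by
monotone convergence from $\Phi_\eps(z)=z+\int_0^z\log(r+\eps)\,dr$.

Next let $t'>t$. By \eqref{dom}, the pair $(p_{t'},\nabla_xp_{t'})$ is the image
of $(p_t,\nabla_xp_t)$ under the doubly stochastic kernel $p_{t,t'}$. The map
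$(z,v)\mapsto\Phi''(z)|v|^2$ is convex, so Jensen's inequality gives
$I^x_\Phi(t')\le I^x_\Phi(t)$.

By \eqref{mtp} and \eqref{rev}, replacing $b$ with $b^*$ preserves $N_\Phi$ and
exchanges $I^x_\Phi$ with $I^y_\Phi$. This proves the two remaining assertions.
\end{proof}

\begin{crllr}\label{bounds}
For all $t>0$,
\begin{gather}
\E\|\nabla_xp_t\|_2^2+\E\|\nabla_yp_t\|_2^2\le C_d\,t^{-d/2-1},\label{grad}\\
h(t)\ge\frac d2\log(4\pi et),\qquad
j(t)\le\frac dt\log\Big(4+\frac{2U^2t}{d}\Big).\label{jbound}
\end{gather}
\end{crllr}

\begin{proof}
For $\Phi(z)=z^2$, Lemma \ref{prod} bounds $I^x_\Phi(t)$ and $I^y_\Phi(t)$ by
$2q(t/2)/t$. This is \eqref{grad}.

The Euclidean logarithmic Sobolev inequality \cite{St} states that
$\int|\nabla f|^2/f\ge2\pi ed\,\exp(\frac2d\int f\log f)$ for a probability
density $f$. Applied to $p_t$ and averaged, it gives
$h'\ge2\pi ed\,e^{-2h/d}$ almost everywhere. Hence $(e^{2h/d})'\ge4\pi e$, which
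proves the lower bound on $h$ (for more general comparisons with the heat
equation, see \cite{HRR}). Finally, using \eqref{hup},
$$
j(t)\le\frac2t\big(h(t)-h(t/2)\big)
\le\frac dt\log\Big[2\big(1+U\sqrt{t/(2d)}\big)^2\Big],
$$
and $2(1+a)^2\le4+4a^2$.
\end{proof}

\section{The Kullback--Leibler distance of two orbits in a random flow}
\label{orbits}

\begin{thrm}\label{merge}
Assume \emph{(H)}. If $u_0$ and $v_0$ have finite second moments, then
\begin{equation}\label{hel}
\E\,\He^2(u_t,v_t)\le\frac{j(t)}4\,W_2^2(u_0,v_0)
\le\frac{d\,W_2^2(u_0,v_0)}{4t}\log\Big(4+\frac{2U^2t}{d}\Big).
\end{equation}
If moreover $u_0\le\Lambda v_0$, then $\E H(u_t|v_t)$ obeys the same bounds
multiplied by $2+\log\Lambda$.

Furthermore, the following holds almost surely for all probability measures
$u_0,v_0$ at once: $\|u_t-v_t\|_1\to0$, and $H(u_t|v_t)\to0$ provided that
$H(u_0|v_0)<\infty$.
\end{thrm}

\begin{proof}
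Integrate $\nabla_x\sqrt{p_{0,t}(x,\cdot)}$ along a segment. By stationarity,
$$
\E\,\He^2\big(p_{0,t}(x,\cdot),p_{0,t}(x',\cdot)\big)\le\tfrac14|x-x'|^2j(t).
$$
As $\He^2$ is jointly convex, integration against a coupling of $u_0$ and $v_0$
gives \eqref{hel}. Next,
\begin{equation}\label{k}
H(u|v)=\int k(u/v)\,(\sqrt u-\sqrt v)^2,\qquad
k(r):=\frac{r\log r-r+1}{(\sqrt r-1)^2}.
\end{equation}
The function $k$ is continuous on $[0,\infty)$ with $k(1)=2$, and it satisfies
the elementary bound $0\le k(r)\le2+\log^+r$ (see \cite{BM}). The inequality
$u_0\le\Lambda v_0$ is preserved by the evolution, so the entropy estimate
follows.

The $L^1$ distance between two orbits is nonincreasing. By \eqref{hel}, it
therefore tends to zero almost surely for Dirac masses at rational points. This
extends to all points because $x\mapsto p_{0,1}(x,\cdot)$ is continuous in $L^1$,
and then to all initial measures by dominated convergence.

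Finally let $u_0=fv_0$ have finite entropy. Write $u_0=(1-\eps)u_0'+\eps u_0''$,
where $u_0'$ and $u_0''$ are the conditional measures on $\{f\le\Lambda\}$ and
$\{f>\Lambda\}$. By \eqref{k}, $H(u_t'|v_t)\to0$. Since the entropy is convex and
decreases under Markov kernels,
$$
\limsup_{t\to\infty}H(u_t|v_t)\le\eps H(u_0''|v_0)
=\int_{f>\Lambda}f\log f\,dv_0-\eps\log\eps .
$$
The right-hand side tends to zero as $\Lambda\to\infty$.
\end{proof}

\begin{rmrk}
By Lemma \ref{prod}, \eqref{hup} and \eqref{jbound},
$$
\frac d2\log T-C\le\int_1^Tj(t)\,dt\le d\log T+C .
$$
Thus the logarithm in \eqref{hel} disappears on average in time. We do not decide
whether it is needed at exceptional times. By Fatou's lemma, the best constant
in front of $W_2^2$ in \eqref{hel} is at least $j(t)/(4d)$. Hence it is not
$o(1/t)$ for any flow satisfying (H).
\end{rmrk}

\section{The alternative for intermediate asymptotics}\label{alt}

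For $\Psi$ with values in $\R^d$, we denote by $\nabla\Psi$ the matrix whose
columns are the spatial gradients $\nabla\Psi_k$. We write $G_\Sigma$ for the
centered Gaussian density with covariance $\Sigma$.

\begin{dfntn}
\emph{Harmonic coordinates} are a random map $\Psi:\R\times\R^d\to\R^d$ with
$\Psi(0,0)=0$, which is a classical solution of
$\partial_t\Psi+\Delta\Psi+b\cdot\nabla\Psi=0$ componentwise, and such that
$\nabla\Psi$ is a stationary field with $\E|\nabla\Psi|^2<\infty$ and
$\E\nabla\Psi=I$.
\end{dfntn}

\begin{thrm}\label{main}
Under \emph{(H)}, exactly one of the following holds as $t\to\infty$.
\begin{enumerate}
\item[\emph{(i)}] \emph{Gaussian case.} There are a deterministic symmetric matrix
$D\ge I$ and points $z_t(\omega)\in\R^d$ such that every orbit satisfies
$$
\E\,\big\|u_t-G_{2Dt}(\cdot-z_t)\big\|_1\longrightarrow0 .
$$
\item[\emph{(ii)}] \emph{Superdiffusive case.} Every orbit satisfies
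$t^{d/2}\,\E\|u_t\|_2^2\to0$. Consequently, for every $R>0$,
$$
\E\sup_{|E|\le Rt^{d/2}}\int_Eu_t\,dy\longrightarrow0 .
$$
\end{enumerate}
Case \emph{(i)} holds if and only if harmonic coordinates exist. They are then
unique, and $D=\E[\nabla\Psi^T\nabla\Psi]$. If in addition $b$ is steady and
centered, one may take $z_t=0$.
\end{thrm}

Let us fix two tools for the proof. Let $\gamma$ be the convolution square of a
smooth, even, compactly supported probability density. Its Fourier transform
$\hat\gamma$ is nonnegative and analytic, hence positive almost everywhere. Set
$\gamma_\ell:=\ell^{-d}\gamma(\cdot/\ell)$. Convolutions act on space variables
only.

Next, if $\psi$ solves $\partial_s\psi+\Delta\psi+b\cdot\nabla\psi=0$, then
$F=\nabla\psi$ satisfies
\begin{equation}\label{closed}
\begin{gathered}
\iint(F_i\,\partial_l\eta-F_l\,\partial_i\eta)\,dx\,ds=0,\\
\iint\big(F_i\,(\partial_s\eta-\Delta\eta)+(b\cdot F)\,\partial_i\eta\big)\,dx\,ds=0
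\end{gathered}
\end{equation}
for all $i,l$ and all compactly supported $\eta$ of class $C^{1,2}$. Conversely,
suppose that $F\in L^2_{\rm loc}(\R^{1+d})$ satisfies \eqref{closed}. Then the
form $F\cdot dx-(\dv F+b\cdot F)\,ds$ is closed. Its primitive is a weak solution
of the equation with gradient $F$, and it is a classical solution by parabolic
regularity.

\subsection{The construction of harmonic coordinates}

The functions $(s,x)\mapsto p_{s,T}(x,y)$ solve the required equation. We combine
their gradients, weighting each one by its own slope at the diffusive scale.
These weights vary slowly, so the equation survives in the limit, and they make
the mean gradient a positive matrix.

\begin{lmm}\label{construct}
If $\limsup_{t\to\infty}t^{d/2}q(t)>0$, then harmonic coordinates exist.
\end{lmm}

\begin{proof}
Fix a smooth probability density $\theta$ with compact support in $(1/2,1)$. For
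$t\ge1$, let $\ell=\sqrt t$ and define
\begin{align*}
m_k(s,x;T,y)&:=t^{d/2}\,\theta\Big(\frac{T-s}t\Big)
\int\partial_k\gamma_\ell(x-x')\,p_{s,T}(x',y)\,dx',\\
F^t_{ik}(s,x)&:=\iint\partial_{x_i}p_{s,T}(x,y)\;m_k(s,x;T,y)\,dy\,dT .
\end{align*}
The matrix field $F^t$ is stationary. In the estimates below, $T-s\in[t/2,t]$,
the norm $\|\cdot\|_2$ is taken in $y$, and $C$ does not depend on $t$.

\medskip\noindent\emph{Step 1: $F^t$ is bounded in $L^2(\PP)$.}
By \eqref{nash}, $\|p_{s,T}(x',\cdot)\|_2\le Ct^{-d/4}$. Minkowski's inequality
gives the deterministic bounds
\begin{equation}\label{m1}
\|\nabla_x^nm\|_2\le Ct^{d/4-(n+1)/2},\qquad n=0,1,2 .
\end{equation}
By \eqref{grad},
\begin{equation}\label{m2}
\big(\E\|\nabla_xp_{s,T}(x,\cdot)\|_2^2\big)^{1/2}\le Ct^{-d/4-1/2}.
\end{equation}
Hence $(\E|F^t|^2)^{1/2}\le Ct\cdot t^{-d/4-1/2}\cdot t^{d/4-1/2}=C$.

\medskip\noindent\emph{Step 2: weak limits satisfy \eqref{closed}.}
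Write $\partial_sp=-\Delta_xp-\dv_x(bp)$ and move the derivatives onto
$\gamma_\ell$. This gives
$$
\|\partial_sm\|_2\le Ct^{d/4-3/2}
+Ct^{d/4}\int|\nabla^2\gamma_\ell(x-x')|\,|b(s,x')|\,dx',
$$
and therefore
\begin{equation}\label{m3}
\big(\E\|\partial_sm\|_2^2\big)^{1/2}\le C(1+U)\,t^{d/4-1}.
\end{equation}
Fix a test function $\eta$. For each $(T,y)$, the field
$\nabla_xp_{\cdot,T}(\cdot,y)$ satisfies \eqref{closed} with the test function
$\eta\,m_k(\cdot\,;T,y)$, whose support is a compact subset of $\{s<T\}$.
Integrate these identities in $(T,y)$. The terms in which no derivative falls on
$m_k$ are the left-hand sides of \eqref{closed} for the $k$-th column of $F^t$.
The other terms are bounded by a constant times the integral, over the support
of $\eta$, of
$$
\int\|\nabla_xp_{s,T}(x,\cdot)\|_2
\Big(\|\partial_sm\|_2+\|\nabla_x^2m\|_2+(1+|b(s,x)|)\|\nabla_xm\|_2\Big)\,dT .
$$
By \eqref{m1}--\eqref{m3} and the Cauchy--Schwarz inequality, the expectation of
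this quantity is at most
$$
C(1+U)\,t\cdot t^{-d/4-1/2}\cdot t^{d/4-1}=C(1+U)\,t^{-1/2}.
$$
Since $b\in L^2(\PP)$, the left-hand sides of \eqref{closed} define bounded linear
maps from stationary fields in $L^2(\PP)$ to $L^1(\PP)$. Such maps are weakly
continuous. So if $F$ is a weak limit of $F^t$ along a sequence $t\to\infty$, its
columns satisfy \eqref{closed} almost surely for each $\eta$, and hence almost
surely for all $\eta$, by separability.

\medskip\noindent\emph{Step 3: the mean is invertible.}
Let $f_r:=p_{-r,0}(\cdot,0)$. It is a probability density, and it belongs to
$H^1(\R^d)$ almost surely by \eqref{mtp} and \eqref{grad}. From \eqref{mtp},
Plancherel's formula and a change of scale,
\begin{align*}
\E F^t&=t^{d/2}\int\theta(r/t)\,
\E\int\nabla f_r\otimes(\nabla\gamma_\ell*f_r)\,dx\,dr\\
&=(2\pi)^{-d}\int\xi\otimes\xi\;\hat\gamma(\xi)\,n_t(\xi)\,d\xi,
\qquad n_t(\xi):=\int\theta(\sigma)\,\E\big|\hat f_{\sigma t}(\xi/\sqrt t)\big|^2d\sigma .
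\end{align*}
Because $q$ is nonincreasing, and by \eqref{grad},
$$
0\le n_t\le1,\qquad\int n_t\ge(2\pi)^dt^{d/2}q(t),\qquad\int|\xi|^2n_t\le C .
$$
Choose a sequence $t\to\infty$ along which $t^{d/2}q(t)$ stays away from zero,
$n_t$ converges weak-$*$ in $L^\infty$ to some $n\ge0$, and $F^t$ converges weakly
to some $F$. The second moment bound prevents loss of mass, so $n\neq0$. Then
$$
\E F=(2\pi)^{-d}\int\xi\otimes\xi\;\hat\gamma(\xi)\,n(\xi)\,d\xi
$$
is positive definite, as hyperplanes have measure zero.

The columns of $F(\E F)^{-1}$ satisfy \eqref{closed}, and this field has mean $I$.
The associated primitives, normalized to vanish at $(0,0)$, are harmonic
coordinates.
\end{proof}

\subsection{A two-point estimate}

Suppose that harmonic coordinates exist, and set $\chi(t,x):=\Psi(t,x)-x$. We
have no control on the location of the particles. The next lemma needs none, and
it makes no assumption on the joint law of the two points.

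\begin{lmm}\label{two}
For every $\eps>0$ there is $K<\infty$ with the following property. If $t\in\R$,
and $Y,Y'$ are random points such that $\tau_{t,Y}\omega$ and $\tau_{t,Y'}\omega$
both have law $\PP$, then
$$
\PP\big(|\chi(t,Y)-\chi(t,Y')|>K+\eps|Y-Y'|\big)\le\eps .
$$
\end{lmm}

\begin{proof}
Let $\bar F$ be the conditional expectation of $\nabla\Psi$ given the events
invariant under space shifts. Take the same conditional expectation in the second
identity of \eqref{closed}. The terms containing a space derivative of $\eta$
vanish, and what remains says that $\bar F$ is invariant under time shifts. By
ergodicity, $\bar F=I$.

Let $\chi_\ell:=\gamma_\ell*\chi$. By the mean ergodic theorem for space shifts,
the stationary field $\nabla\chi_\ell$ tends to zero in $L^2(\PP)$ as
$\ell\to\infty$. Let $g_\ell$ be the Hardy--Littlewood maximal function of
$|\nabla\chi_\ell|$ in the space variable. It is stationary, and
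$\E g_\ell^2\le C\,\E|\nabla\chi_\ell|^2$ by Wiener's maximal ergodic inequality
\cite{W}. The field $r_\ell:=\chi-\chi_\ell$ is finite and stationary, being an
average of spatial increments of $\chi$.

We now use the classical pointwise bound of the increments of a smooth function
by the maximal function of its gradient (see \cite{Ha}). Applied to $\chi_\ell$,
it gives for all $y,y'$
$$
|\chi(t,y)-\chi(t,y')|\le|r_\ell(t,y)|+|r_\ell(t,y')|
+C_d|y-y'|\big(g_\ell(t,y)+g_\ell(t,y')\big).
$$
It suffices to choose $\ell$ with $\PP(2C_dg_\ell>\eps)\le\eps/4$, and then $K$
with $\PP(2|r_\ell|>K)\le\eps/4$.
\end{proof}

\subsection{The Gaussian profile}

\begin{proof}[Proof of Theorem \ref{main}]
By convexity and stationarity, $\E\|u_t\|_2^2\le q(t)$ for every orbit. Also
$\int_Eu_t\le|E|^{1/2}\|u_t\|_2$. Thus (ii) holds if and only if
$t^{d/2}q(t)\to0$, and (ii) excludes (i). By Lemma \ref{construct}, harmonic
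coordinates exist when (ii) fails. It remains to show that their existence
implies (i) and the final assertions.

\medskip\noindent\emph{Step 1: the martingale.}
Let $M_t:=\Psi(t,X_t)$ and $D:=\E[\nabla\Psi^T\nabla\Psi]$. Jensen's inequality
gives $D\ge I$. By It\^o's formula and Lemma \ref{env}, $M$ is a square integrable
continuous martingale, and
\begin{equation}\label{bracket}
\frac{\langle M\rangle_t}{t}=\frac2t\int_0^t(\nabla\Psi^T\nabla\Psi)(r,X_r)\,dr
\longrightarrow2D\qquad\text{almost surely and in }L^1 .
\end{equation}
By the martingale central limit theorem, for almost every $\omega$ the law of
$M_t/\sqrt t$ under $P^\omega$ converges to $G_{2D}$.

\medskip\noindent\emph{Step 2: the center.}
Let $M'_t:=\Psi(t,X'_t)$, $Z_t:=X_t-M_t=-\chi(t,X_t)$ and $Z_t':=X'_t-M'_t$. By
Lemmas \ref{env} and \ref{two}, with probability at least $1-\eps$,
$$
|Z_t-Z'_t|\le K+\eps|M_t-M'_t|+\eps|Z_t-Z'_t| .
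$$
Since $(M_t-M'_t)/\sqrt t$ is tight and $\eps$ is arbitrary,
\begin{equation}\label{ZZ}
(Z_t-Z'_t)/\sqrt t\longrightarrow0\quad\text{in probability.}
\end{equation}
Let $z_t(\omega)$ be the vector of the smallest medians of the coordinates of $Z_t$
under $P^\omega$. Given $\omega$, the variables $Z_t$ and $Z'_t$ are independent
and have the same law. Hence, for each coordinate $i$ and each $a>0$,
$$
P^\omega(|Z^i_t-z^i_t|>a)\le2P^\omega(|Z^i_t-Z'^i_t|>a).
$$
It follows that $(X_t-z_t-M_t)/\sqrt t\to0$ in probability. Set
$w_t(y):=t^{d/2}p_t(z_t+\sqrt t\,y)$. We have shown that
$\int\varphi\,w_t\to\int\varphi\,G_{2D}$ in $L^1(\PP)$ for every bounded
Lipschitz function $\varphi$.

\medskip\noindent\emph{Step 3: strong convergence.}
By Step 2 and dominated convergence, $\gamma_\delta*w_t\to\gamma_\delta*G_{2D}$ in
$L^1(\Omega\times B)$ for each $\delta>0$ and each ball $B$. By \eqref{grad},
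$\E\|\nabla w_t\|_2^2\le C$, so that
$\E\|w_t-\gamma_\delta*w_t\|_2^2\le C\delta^2$ uniformly in $t$. Therefore
$w_t\to G_{2D}$ in $L^1(\Omega\times B)$. As these are probability densities,
$\E\|w_t-G_{2D}\|_1\to0$. This is (i) for the fundamental solution, and Theorem
\ref{merge} extends it to every orbit.

\medskip\noindent\emph{Step 4: uniqueness.}
Let $\tilde\Psi$ be other harmonic coordinates and $\psi:=\Psi-\tilde\Psi$. By
\eqref{ZZ} for both of them, $(\psi(t,X_t)-\psi(t,X'_t))/\sqrt t\to0$ in
probability. As in Step 1, this quantity converges in law to a centered Gaussian
with covariance $4\E[\nabla\psi^T\nabla\psi]$. So $\nabla\psi=0$, and then
$\psi=0$ by the equation and the normalization.

\medskip\noindent\emph{Step 5: steady centered drifts.}
Here time shifts act trivially, so $\nabla\Psi$ does not depend on time. The
equation then forces $\Psi(t,x)=\Psi(0,x)-vt$ for some vector $v(\omega)$. Apply
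Lemma \ref{two} with $Y=X_t$ and $Y'=0$. With probability at least $1-\eps$,
$$
|M_t-X_t+vt|\le K+\eps|X_t| .
$$
Now $M_t/t\to0$ in probability, and $X_t/t\to\E b=0$ by Lemma \ref{env}. Hence
$v=0$. The same inequality then gives $(X_t-M_t)/\sqrt t\to0$ in probability, so
Steps 2 and 3 apply with $z_t=0$.
\end{proof}

\begin{crllr}\label{crit}
Under \emph{(H)}, the Gaussian case holds as soon as
$\limsup_{t\to\infty}\PP(|X_t-X'_t|\le R\sqrt t)>0$ for some $R$. If $b$ is steady
and centered, then either $X_t/\sqrt t$ converges in law to a centered Gaussian,
or $|X_t|/\sqrt t\to\infty$ in probability.
\end{crllr}

\begin{proof}
In case (ii), the largest mass given by $p_t$ to a ball of radius $R\sqrt t$
tends to zero in mean. Both statements follow.
\end{proof}

\section{The leading term of the relative entropy}\label{exact}

In this section we assume in addition that
\begin{equation}\label{diff}
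\sup_{t\ge1}\;t^{-1/2}\,\E|X_t-X'_t|<\infty .
\end{equation}
By Corollary \ref{crit}, we are then in the Gaussian case. Let us first check that
\eqref{diff} covers the classical setting. The argument is Nash's moment bound
\cite{N}, which T\'oth \cite{T} has used for doubly stochastic random walks.

\begin{lmm}\label{stream}
Assume \emph{(H)}, and suppose that $b_i=\sum_l\partial_lS_{il}$ for a stationary
skew-symmetric matrix field with $\E|S|^2<\infty$. Then $\E|X_t|\le C\sqrt t$ for
$t\ge1$. In particular \eqref{diff} holds.
\end{lmm}

\begin{proof}
For a smooth compactly supported function $\varphi$, skew-symmetry gives
$$
\int\varphi\,p_{t'}-\int\varphi\,p_t
=-\int_t^{t'}\!\!\int\nabla\varphi\cdot(I+S)\nabla_yp_r\,dy\,dr .
$$
Approximate $|y|$ by such functions with Lipschitz constant $1$, and set
$a(t):=\E|X_t|$. By the Cauchy--Schwarz inequality, \eqref{inv} and Lemma
\ref{prod},
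$$
a(t')\le a(t)+C\sqrt{t\,\big(h(2t)-h(t)\big)},\qquad t\le t'\le2t .
$$
Maximizing the entropy for a given first moment yields $h(2t)\le C+d\log a(2t)$.
In view of \eqref{jbound}, the finite numbers $a_n:=2^{-n/2}a(2^n)$ thus satisfy
$$
a_{n+1}\le\frac{a_n}{\sqrt2}+C\sqrt{1+\log^+a_{n+1}}
\le\frac{a_n}{\sqrt2}+\frac{a_{n+1}}{10}+C' .
$$
They are therefore bounded, and the estimate for $a(t')$ covers the intermediate
times.
\end{proof}

\begin{thrm}\label{sharp}
Assume \emph{(H)} and \eqref{diff}. Then $t\,j(t)\to d/2$ and, as an improper
integral,
\begin{equation}\label{sum}
\int_0^\infty\Big(j(t)-\frac d{2t}\Big)dt=\frac12\log\det D .
\end{equation}
If $u_0,v_0$ have finite second moments and $u_0\le\Lambda v_0$, then, in
probability,
$$
t\,H(u_t|v_t)\longrightarrow\frac14\,\delta\cdot D^{-1}\delta,
\qquad\text{where }\ \delta:=\int\Psi(0,x)\,(u_0-v_0)(dx).
$$
\end{thrm}

\begin{proof}
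\emph{Step 1: the mean entropy.} In (i) we may take for $z_t$ the vector of medians
of the marginals of $p_t$, since this changes it by $o(\sqrt t)$ in probability.
Then \eqref{diff} gives $\E\int|y|w_t\le C$. The densities $w_t$ are uniformly
bounded by \eqref{nash}, so $w_t\log w_t\to G_{2D}\log G_{2D}$ in
$L^1(\Omega\times B)$ for every ball $B$. The tails are uniformly small, because
$$
|w_t\log w_t|\le(C+|y|^{1/2})\,w_t+e^{-|y|^{1/2}} .
$$
Hence $h(t)-\frac d2\log(4\pi et)\to\frac12\log\det D$ as $t\to\infty$. By
\eqref{hup} and \eqref{jbound}, the same quantity tends to zero as $t\to0$. This
proves \eqref{sum}. It also shows that
$\int_t^{\lambda t}j\to\frac d2\log\lambda$ for every $\lambda>0$. Since $j$ is
monotone, $tj(t)\to d/2$.

\medskip\noindent\emph{Step 2: asymptotic equality in the Cram\'er--Rao bound.}
From now on $o(1)$ denotes a number, or an element of $L^2(dy)$, which tends to
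zero in probability. Set
$$
\eps:=\frac1{2\sqrt t},\quad\varrho_x:=\sqrt{p_{0,t}(x,\cdot)},\quad
\zeta:=\eps D^{-1}\Psi(t,\cdot),\quad A(x):=\nabla\Psi(0,x),
$$
and $Q_t(x):=\|\eps^{-1}\nabla_x\varrho_x\|_2^2$, so that $\E Q_t(x)=tj(t)$. By
\eqref{bracket},
\begin{equation}\label{cov}
\int\zeta\otimes\zeta\,\varrho_0^2\,dy=\tfrac12D^{-1}+o(1).
\end{equation}
The variable $M_t/\sqrt t$ converges in law, and its second moment equals that of
the limit. By stationarity and $\E|\Psi(0,x)|^2\le C|x|^2$, it follows that for
each $x$
\begin{equation}\label{ui}
\lim_{K\to\infty}\limsup_{t\to\infty}\;
\E\int_{|\zeta|>K}|\zeta|^2\varrho_x^2\,dy=0 .
\end{equation}

The martingale property gives $\Psi(0,x)=\int p_{0,t}(x,y)\Psi(t,y)\,dy$. It also
shows that $\Psi(t,\cdot)$ is integrable against $p_{-1,t}(0,\cdot)$. By
\eqref{dom} we may thus differentiate at $x=0$, which gives
$$
\int\eps^{-1}\nabla_x\varrho_0\otimes\zeta\varrho_0\,dy=\tfrac12A(0)D^{-1}.
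$$
Let $\beta:=\frac12\tr(A(0)D^{-1}A(0)^T)$, and note that $\E\beta=d/2$. Expanding
the square and using \eqref{cov},
$$
0\le\|\eps^{-1}\nabla_x\varrho_0-A(0)\zeta\varrho_0\|_2^2=Q_t(0)-\beta+o(1).
$$
The negative part of $Q_t(0)-\beta$ therefore tends to zero in probability, and it
is bounded by $\beta$. By Step 1, $\E(Q_t(0)-\beta)\to0$. Hence $Q_t(0)\to\beta$
in $L^1(\PP)$, and the norm above is $o(1)$.

By \eqref{hel} and \eqref{ui}, $\zeta\varrho_x-\zeta\varrho_0=o(1)$. Stationarity
then gives, for each $x$,
\begin{equation}\label{score}
\eps^{-1}\nabla_x\varrho_x-A(x)\zeta\varrho_0=o(1).
\end{equation}

\medskip\noindent\emph{Step 3: general orbits.}
The event $\Omega_t:=\{\|\zeta\varrho_0\|_2^2\le\tr D^{-1}\}$ has probability
tending to $1$. On it, the squared norm of the left-hand side of \eqref{score} is
at most $2Q_t(x)+C|A(x)|^2$. This bound converges in $L^1(\PP)$, and its mean is
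bounded uniformly in $x$ and $t\ge1$. Integrating \eqref{score} along the segment
$[0,x]$, we obtain
$$
\varrho_x=\big(1+\eps\,\Psi(0,x)\cdot\zeta\big)\varrho_0+\eps r_x,
$$
where $\E[\mathbf 1_{\Omega_t}\|r_x\|_2^2]$ tends to zero and is at most $C|x|^2$.
In particular $\int\|r_x\|_2^2\,u_0(dx)=o(1)$.

Now $\sqrt{u_t(y)}$ is the norm of $x\mapsto\varrho_x(y)$ in $L^2(u_0)$. For that
norm,
$$
0\le\|1+g\|-1-\int g\,du_0\le2\min(\|g\|,\|g\|^2).
$$
Together with \eqref{ui}, this gives
$$
\sqrt{u_t}=\Big(1+\eps\,\zeta\cdot\int\Psi(0,x)\,u_0(dx)\Big)\varrho_0+\eps\,o(1).
$$
The same expansion holds for $v_t$. Since $u_t/v_t\le\Lambda$, formula \eqref{k}
yields
$$
4t\,H(u_t|v_t)=\int k(u_t/v_t)\,(\delta\cdot\zeta)^2\varrho_0^2\,dy+o(1).
$$
By Theorem \ref{merge}, the densities $u_t$, $v_t$ and $\varrho_0^2$ merge in
$L^1$, so $u_t/v_t\to1$ in measure with respect to $\varrho_0^2\,dy$. By
\eqref{ui} we may replace $k(u_t/v_t)$ with $k(1)=2$, and \eqref{cov} concludes
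the proof.
\end{proof}

\section{An application to Gaussian drifts}\label{gaussian}

Let $b$ be steady and centered, with matrix-valued spectral measure $\hat R$, and
let $\mu:=\tr\hat R$ be its energy spectrum. The mass of $\mu$ is $U^2$.
Ergodicity gives $\mu(\{0\})=0$, and incompressibility gives $\hat R(d\xi)\xi=0$.

\begin{thrm}\label{gauss}
Let $b$ be a steady centered Gaussian field satisfying \emph{(H)}. If
\begin{equation}\label{peclet}
\int\frac{\mu(d\xi)}{|\xi|^2}<\infty,
\end{equation}
that is, if $b$ has a square integrable stationary stream matrix, then case
\emph{(i)} of Theorem \ref{main} holds with $z_t=0$, and Theorem \ref{sharp}
applies. Otherwise case \emph{(ii)} holds, and $|X_t|/\sqrt t\to\infty$ in
probability.
\end{thrm}

\begin{proof}
Under \eqref{peclet}, $S_{il}:=\Delta^{-1}(\partial_lb_i-\partial_ib_l)$ is a
square integrable stream matrix, and Lemma \ref{stream} applies. By Theorem
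\ref{main}, it remains to derive \eqref{peclet} from the existence of harmonic
coordinates. We test their equation against linear functionals of $b$, as in the
variational bounds of \cite{KO,TV}.

By Step 5 of the proof of Theorem \ref{main}, $\chi$ does not depend on time and
$\Delta\chi_k+b\cdot\nabla\chi_k+b_k=0$. Let $\alpha\ge0$ be a bounded radial
function with compact support, and let $f$ be the smooth stationary field
obtained from $b_k$ by the Fourier multiplier $\alpha$. Multiply the equation by
$f\eta$, where $\eta(x)$ is a test function of integral $1$, integrate by parts
and take expectations. The term containing $\nabla\eta$ vanishes by stationarity,
which leaves
$$
\int\alpha\,d\hat R_{kk}=\E[fb_k]
=\E\big[(\nabla f-\Pi(fb))\cdot\nabla\chi_k\big].
$$
Here $\Pi$ is the orthogonal projection onto centered stationary gradients. Its
multiplier is $\xi\otimes\xi/|\xi|^2$, with the value $0$ at the origin.

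Wick's formula gives two pairings in the covariance of $fb$. By the
Cauchy--Schwarz inequality, the crossed pairing is dominated by the direct one.
Thus
$$
\E|\Pi(fb)|^2\le2\iint_{\xi+\xi'\neq0}
\frac{(\xi+\xi')\cdot\hat R(d\xi')(\xi+\xi')}{|\xi+\xi'|^2}\;
\alpha(\xi)^2\,\hat R_{kk}(d\xi).
$$
By incompressibility, the numerator also equals $\xi\cdot\hat R(d\xi')\xi$. The
quotient is therefore at most
$$
\min\Big(1,\frac{|\xi|^2}{|\xi+\xi'|^2}\Big)\mu(d\xi')
\le4\min\Big(1,\frac{|\xi|^2}{|\xi'|^2}\Big)\mu(d\xi').
$$
Set $W(r):=r^2+\int\min(1,r^2/|\xi'|^2)\,\mu(d\xi')$. Since
$\E|\nabla\chi|^2<\infty$, we have shown that
$$
\int\alpha\,d\hat R_{kk}
\le C\Big(\int\alpha(\xi)^2\,W(|\xi|)\,\hat R_{kk}(d\xi)\Big)^{1/2},
$$
with $C$ independent of $\alpha$. Take $\alpha=\mathbf 1_{\{1/n<|\xi|<n\}}/W(|\xi|)$,
let $n\to\infty$ and sum over $k$. This gives $\int\mu(d\xi)/W(|\xi|)<\infty$. So
we can choose $r_0>0$ such that
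$$
\int_{|\xi|\le r_0}\frac{\mu(d\xi)}{W(|\xi|)}\le\frac12 .
$$
The function $W$ is nondecreasing and $W(r)/r^2$ is nonincreasing. Consequently
$\min(1,r^2/|\xi|^2)\le W(r)/W(|\xi|)$. Using this for $|\xi|\le r_0$ in the
definition of $W$, we find
$$
W(r)\le r^2\Big(1+\frac{U^2}{r_0^2}\Big)+\frac12W(r).
$$
Hence $W(r)/r^2$ is bounded. Letting $r\to0$ gives \eqref{peclet} by monotone
convergence.
\end{proof}

\end{document}
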